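\documentclass[12pt,onecolumn,draftclsnofoot]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Pe}{P_{\mathrm e}}
\newcommand{\ens}{\mathrm{ens}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\dist}{\operatorname{dist}}

\title{Optimal Spherical Codes at High SNR: Error Transition,
Fixed-Error Data Rate, and Curvature Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the best equal-energy codes for the real additive white
Gaussian noise channel when the blocklength $n\ge3$ is fixed, the
signal-to-noise ratio $\gamma$ tends to infinity, and the codebook size
is of order $\gamma^{(n-1)/2}$.  Random spherical codes and Shannon's
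cone converse determine the prelog of the optimal rate at a fixed
average error probability, but they leave a gap in its constant term.
We show that this term exists and characterize it.  The minimum error
probability converges, with remainder $O(\gamma^{-1/3})$, to the
infimum of the error probability over periodic constellations of the
same density in dimension $n-1$.  The resulting rate constant lies
strictly between the two earlier ones.  As the target error probability
decreases, the loss of random coding diverges, whereas the slack of the
converse tends to a finite limit set by the sphere-packing density.
The characterization is variational for $n\ge4$.  For $n=3$ it is
explicit, and we prove that the next term of the optimal rate is
negative and of exact order $\gamma^{-1/2}$.  Neither earlier bound has
a term of this order.  The achievability half of this refinement holds
at any $n\ge3$ whenever a periodic constellation attains the infimum.
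\end{abstract}

\begin{IEEEkeywords}
AWGN channels, finite blocklength, high-SNR asymptotics, infinite
constellations, spherical codes.
\end{IEEEkeywords}

\section{Introduction}

An equal-energy code for the additive white Gaussian noise (AWGN)
channel is a finite subset of a sphere.  Fix the blocklength $n$ and
let the signal-to-noise ratio (SNR) $\gamma$ grow.  The radius of the
sphere then grows while the noise does not, and the number of messages
that can be sent with average error probability $\varepsilon$ is
comparable to the surface area.  This paper asks for the constant of
proportionality, and for the price of arranging the codewords on a
curved surface.

The closest work is that of Zlatanov \cite{Z1}.  It expands the rate of
the random spherical ensemble and the rate bound given by Shannon's
cone converse \cite{Shannon}.  Both have the form
\begin{equation}
 \frac{n-1}{2n}\log_2\gamma+\frac1n\log_2\mu+O(\gamma^{-1/2}),
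 \label{eq:form}
\end{equation}
with constants
$\mu=\mu^{\ens}_{n,\varepsilon}$ and
$\mu=\mu^{\conv}_{n,\varepsilon}>\mu^{\ens}_{n,\varepsilon}$,
respectively.  This settles the prelog of the optimal rate
$R^*_\varepsilon(n,\gamma)$.  It leaves open whether $R^*_\varepsilon$
has a constant term, and which bound is responsible for the gap
$G(n,\varepsilon)=n^{-1}\log_2(\mu^{\conv}_{n,\varepsilon}/
\mu^{\ens}_{n,\varepsilon})$.  Related recent papers treat a fixed
codebook size at high SNR \cite{Z2} and a growing blocklength at fixed
SNR \cite{Taricco}.

Our first result answers both questions.  For every fixed $n\ge3$ and
$0<\varepsilon<1$,
\begin{equation}
 R^*_\varepsilon(n,\gamma)=\frac{n-1}{2n}\log_2\gamma
 +\frac1n\log_2\mu^*_{n,\varepsilon}+O(\gamma^{-1/3}),
 \qquad
 \mu^{\ens}_{n,\varepsilon}<\mu^*_{n,\varepsilon}
 <\mu^{\conv}_{n,\varepsilon}.
 \label{eq:intro1}
\end{equation}
The constant $\mu^*_{n,\varepsilon}$ is determined by Poltyrev's
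problem of coding without a power constraint \cite{Poltyrev,IZF} in
dimension $n-1$.  The proof cuts the sphere into nearly flat patches.
This device is familiar from wrapped spherical codes \cite{HZ} and from
quantization on manifolds \cite{Gruber04}.

Our second result concerns the next term.  For $n=3$ and every fixed
$0<\varepsilon<1$, there are $c,C>0$ such that, for large $\gamma$,
\begin{equation}
 \frac c{\sqrt\gamma}\le
 \frac13\log_2\gamma+\frac13\log_2\mu^*_{3,\varepsilon}
 -R^*_\varepsilon(3,\gamma)\le\frac C{\sqrt\gamma}.
 \label{eq:intro2}
\end{equation}
Here $\mu^*_{3,\varepsilon}$ is the constant of the hexagonal lattice.
The optimality of hexagons at leading order is L.~Fejes T\'oth's moment
theorem \cite{FT}, and stability versions are due to Gruber
\cite{Gruber01} and G.~Fejes T\'oth \cite{GFT}.  The spherical moment
bound differs from the planar one by only $O(\gamma^{-1})$, so it does
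not give the left inequality in \eqref{eq:intro2}.  Continuum models of
spherical crystals predict defect lines whose length is proportional to
the radius \cite{BNT}, which suggests the order $\gamma^{-1/2}$.  We
know of no earlier proof of matching bounds.

The two inequalities in \eqref{eq:intro2} need different arguments.
For the converse, we encode the local orientation of a code by the
sixth power of its edge vectors, a form of the bond-orientational order
parameter \cite{NH}.  A code with too small a penalty would produce an
almost holomorphic function that does not vanish but decays at
infinity.  This argument is in the spirit of rigidity estimates for
incompatible fields \cite{MSZ}.  For achievability, we join flat pieces
along a dyadic hierarchy of seams, using random phases to interpolate
between them.  A seam with misorientation $\delta$ costs
$O(\delta\ln(e/\delta))$ per unit length, as in the Read--Shockley law
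for grain boundaries \cite{RS,LL}.  The hierarchy makes the total cost
summable.

Section~\ref{sec:model} defines the spherical and flat problems.
Section~\ref{sec:transition} gives the optimal error transition.
Section~\ref{sec:rate} derives the optimal rate and divides the gap
between the two earlier bounds.  Section~\ref{sec:curv} treats the
curvature penalty, and Section~\ref{sec:concl} concludes.  Longer
proofs are in the appendices.

\section{Model and Flat Limit Problem}
\label{sec:model}

This section fixes notation, recalls the known bounds, and compares the
spherical channel with a flat one.

\subsection{Channel, codes, and known bounds}

Fix $n\ge3$, and put $d=n-1$ and $r=\sqrt{n\gamma}$.  Let
$S_r\subset\R^n$ be the sphere of radius $r$.  A codebook
$\mathcal C\subset S_r$ has $M$ equiprobable codewords.  The channel
adds $Z=(Z',Z_n)\sim\mathcal N(0,I_n)$, where $Z'\in\R^d$.  Let
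$\Pe(\mathcal C)$ be the average error probability of
maximum-likelihood (ML) decoding, and define
\[
 \Pe^*(M,n;\gamma)=\min_{|\mathcal C|=M}\Pe(\mathcal C),\qquad
 R^*_\varepsilon(n,\gamma)=\frac1n\log_2
 \max\{M:\Pe^*(M,n;\gamma)\le\varepsilon\}.
\]
We exclude $n=2$, where equally spaced points attain the cone bound.

The symbol $|\cdot|$ denotes norm, cardinality, or measure, and $\phi$
is the standard Gaussian density.  For a finite set $A$ in $\R^d$ or
$\R^n$, used with standard Gaussian noise, put
\[
 \mathsf S(A)=|A|(1-\Pe(A))=\int\max_{x\in A}\phi(y-x)\,\dd y.
\]
The integral is continuous in the points, so we may assume that
codewords are distinct.  It does not decrease when a point is added.
Deleting a point does not increase the conditional error of any other
point.  In particular, $\Pe^*$ is nondecreasing in $M$.

Following \cite{Z1}, we use the scaled size
$\mu(M,\gamma)=(M-1)/\gamma^{d/2}$.  With $\alpha_n=n^{d/2}|S_1|$, the
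density of codewords on the sphere is
\begin{equation}
 \varrho=\frac M{|S_r|}=\frac{\mu(M,\gamma)}{\alpha_n}+O(\gamma^{-1}).
 \label{eq:density}
\end{equation}
Let $b_d$ be the volume of the unit ball in $\R^d$, and let
$\Xi(s)=\Prob\{|Z'|>s\}$.  The limiting error curves of the ensemble
and of the cone bound are \cite[Thms.~1 and 3]{Z1}
\[
 F_n^{\ens}(\mu)=1-\E\, e^{-b_d|Z'|^d\mu/\alpha_n},\qquad
 F_n^{\conv}(\mu)=\Xi\bigl((b_d\mu/\alpha_n)^{-1/d}\bigr).
\]
They equal $\varepsilon$ at $\mu^{\ens}_{n,\varepsilon}$ and
$\mu^{\conv}_{n,\varepsilon}$, respectively.

Throughout, $\gamma$ is large.  Positive constants $c,C$ and implied
constants may depend on $n$, on $\varepsilon$, and on a fixed compact
range of $\mu$ or a fixed constellation.  They never depend on
$\gamma$.  Uniformity in $n$ is not claimed.

\subsection{Periodic constellations}

A periodic constellation is a set $X=\{a_1,\dots,a_N\}+L\subset\R^d$,
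where $L$ is a lattice and the $a_i$ are distinct modulo $L$.  If $L$
has covolume $v$, the density of $X$ is $N/v$.  With $V_i$ the Voronoi
cell of $a_i$, put
\begin{equation}
 \Pe(X)=\frac1N\sum_i\Prob\{a_i+Z'\notin V_i\},\qquad
 \mathcal E(\varrho)=\inf_{X\text{ of density }\varrho}\Pe(X),
 \label{eq:flat}
\end{equation}
and define $F_n^*(\mu)=\mathcal E(\mu/\alpha_n)$.

\begin{proposition}[Flat error curve]
\label{prop:flat}
The function $\mathcal E$ increases from $0$ to $1$ on $(0,\infty)$.
On each compact subinterval,
$c|\varrho-\varrho'|\le|\mathcal E(\varrho)-\mathcal E(\varrho')|
\le C|\varrho-\varrho'|$.  The function $\varrho\,\mathcal E(\varrho)$,
extended by zero at the origin, is convex.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:prelim}.
\end{proof}

\subsection{Local comparison with the flat channel}

The gnomonic chart $\mathsf g(x)=r(x,r)/|(x,r)|$ maps $\R^d$ onto a
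hemisphere of $S_r$.  It maps lines to great circles, and its Jacobian
is $(1+|x|^2/r^2)^{-n/2}$.  By rotation, it can be centered at any
point of $S_r$.

\begin{proposition}[Channel in a chart]
\label{prop:chart}
Let $|x|\le r/2$ and $(Y',Y_n)=\mathsf g(x)+Z$.  The law of $rY'/Y_n$
is within total variation distance $C(|x|^2/r^2+1/r)$ of
$\mathcal N(x,I_d)$.  Consequently, if $A\subset\R^d$ is a finite
subset of the ball $B(0,\ell)$ and $\ell\le r/2$, then
\begin{equation}
 |\mathsf S(\mathsf g(A))-\mathsf S(A)|\le C|A|(\ell^2/r^2+1/r).
 \label{eq:chart}
\end{equation}
Moreover, the angle $\vartheta$ between the output and the transmitted
codeword satisfies, uniformly in $0\le\vartheta_0\le\pi$,
\begin{equation}
 \Prob\{\vartheta>\vartheta_0\}=\Xi(r\tan\vartheta_0)+O(r^{-2}),
 \label{eq:angle}
\end{equation}
where $\tan\vartheta_0$ is read as $\infty$ for $\vartheta_0\ge\pi/2$.
\end{proposition}

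\begin{proof}
See Appendix~\ref{app:prelim}.
\end{proof}

\section{Optimal High-SNR Error Transition}
\label{sec:transition}

The flat problem gives the exact limit of the spherical one.

\begin{theorem}[Optimal error transition]
\label{thm:transition}
Fix $n\ge3$ and a compact interval $\mathcal I\subset(0,\infty)$.  For
large $\gamma$ and all $M$ with $\mu=\mu(M,\gamma)\in\mathcal I$,
\begin{equation}
 |\Pe^*(M,n;\gamma)-F_n^*(\mu)|\le C\gamma^{-1/3}.
 \label{eq:transition}
\end{equation}
Furthermore, for every $\mu>0$,
\begin{equation}
 F_n^{\conv}(\mu)<F_n^*(\mu)<F_n^{\ens}(\mu).
 \label{eq:strict}
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:transition} for \eqref{eq:transition} and
Appendix~\ref{app:gaps} for \eqref{eq:strict}.
\end{proof}

By monotonicity in $M$, the optimal error probability tends to zero if
$\mu(M,\gamma)\to0$ and to one if $\mu(M,\gamma)\to\infty$.  Optimal
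codes thus pass through the same three regimes as the ensemble, but
along a strictly lower curve.

\section{Optimal Fixed-Error Data Rate and Converse Gap}
\label{sec:rate}

We now invert the transition.  By Proposition~\ref{prop:flat}, there is
a unique $\mu^*_{n,\varepsilon}$ with
$F_n^*(\mu^*_{n,\varepsilon})=\varepsilon$.  Put
\begin{gather*}
 R^{\mathrm{flat}}_\varepsilon(n,\gamma)=\frac{n-1}{2n}\log_2\gamma
 +\frac1n\log_2\mu^*_{n,\varepsilon},\\
 G_{\ens}=\frac1n\log_2
 \frac{\mu^*_{n,\varepsilon}}{\mu^{\ens}_{n,\varepsilon}},\qquad
 G_{\conv}=\frac1n\log_2
 \frac{\mu^{\conv}_{n,\varepsilon}}{\mu^*_{n,\varepsilon}}.
\end{gather*}
Then $G=G_{\ens}+G_{\conv}$.  Let $\Delta_d$ be the largest density of
a packing of equal balls in $\R^d$.

\begin{theorem}[Optimal rate and division of the gap]
\label{thm:rate}
For fixed $n\ge3$ and $0<\varepsilon<1$,
\begin{equation}
 R^*_\varepsilon(n,\gamma)=R^{\mathrm{flat}}_\varepsilon(n,\gamma)
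 +O(\gamma^{-1/3}).
 \label{eq:rate}
\end{equation}
Moreover, $G_{\ens}>0$ and
$0<G_{\conv}\le n^{-1}\log_2(1/\Delta_{n-1})$.  As
$\varepsilon\downarrow0$ with $n$ fixed,
\begin{equation}
 G_{\conv}\to\frac1n\log_2\frac1{\Delta_{n-1}},\qquad
 G_{\ens}\to\infty.
 \label{eq:split}
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:transition} and Proposition~\ref{prop:flat}, for a large
constant $C$ the sizes with
$\mu(M,\gamma)\le\mu^*_{n,\varepsilon}-C\gamma^{-1/3}$ are feasible and
those with $\mu(M,\gamma)\ge\mu^*_{n,\varepsilon}+C\gamma^{-1/3}$ are
not.  Consecutive values of $\mu(M,\gamma)$ differ by at most
$\gamma^{-1}$.  Taking logarithms gives \eqref{eq:rate}.  Positivity of
the two gaps follows from \eqref{eq:strict}.  The upper bound on
$G_{\conv}$ and its limit are proved in Appendix~\ref{app:gaps}.
Finally, $G\to\infty$ as $\varepsilon\downarrow0$ by
\cite[Thm.~4]{Z1}.
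\end{proof}

The divergence of $G$ at high reliability is therefore a true coding
loss of the ensemble.  The constant term of the cone bound stays within
a bounded distance of the optimal one.

\section{Curvature Penalty}
\label{sec:curv}

This section studies the remainder in \eqref{eq:rate}.  We first check
that the earlier bounds contain no term of order $\gamma^{-1/2}$.  For
the cone bound and $n\ge3$, the remainder in \eqref{eq:form} is
$O(\gamma^{-1})$ by \cite[Thm.~3]{Z1}.  The same is true of the
ensemble, which sharpens \cite[Thms.~1 and 2]{Z1}.

\begin{proposition}[Ensemble remainder]
\label{prop:ens}
For fixed $n\ge3$, the ensemble-average error probability is
$F_n^{\ens}(\mu(M,\gamma))+O(\gamma^{-1})$, uniformly for bounded
$\mu(M,\gamma)$.  Hence the ensemble rate satisfies \eqref{eq:form}
with remainder $O(\gamma^{-1})$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:prelim}.
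\end{proof}

\subsection{Achievability from a periodic optimum}

\begin{theorem}[Upper bound on the penalty]
\label{thm:ach}
Fix $n\ge3$ and $0<\varepsilon<1$.  Suppose that a periodic
constellation attains the infimum in \eqref{eq:flat} at
$\varrho=\mu^*_{n,\varepsilon}/\alpha_n$.  Then, for large $\gamma$,
\[
 R^*_\varepsilon(n,\gamma)\ge R^{\mathrm{flat}}_\varepsilon(n,\gamma)
 -C\gamma^{-1/2}.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:ach}.
\end{proof}

\subsection{Exact order at blocklength three}

For $n=3$ no hypothesis is needed, and there is a matching converse.

\begin{theorem}[Exact order of the penalty]
\label{thm:three}
For every $\mu>0$,
\begin{equation}
 F_3^*(\mu)=\frac6\pi\int_0^{\pi/6}
 \exp\Bigl(-\frac{\sqrt3\,\pi}{\mu\cos^2\theta}\Bigr)\dd\theta.
 \label{eq:hex}
\end{equation}
For every compact interval $\mathcal I\subset(0,\infty)$, there are
$c,C>0$ such that, for large $\gamma$ and all $M$ with
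$\mu=\mu(M,\gamma)\in\mathcal I$,
\begin{equation}
 c\gamma^{-1/2}\le\Pe^*(M,3;\gamma)-F_3^*(\mu)\le C\gamma^{-1/2}.
 \label{eq:three}
\end{equation}
Consequently, \eqref{eq:intro2} holds for every fixed
$0<\varepsilon<1$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:three}.
\end{proof}

For comparison, $F_3^{\ens}(\mu)=\mu/(6+\mu)$ and
$F_3^{\conv}(\mu)=e^{-6/\mu}$.  At $\varepsilon=10^{-2}$, the ensemble,
optimal, and converse constants are about $0.061$, $1.28$, and $1.30$.
Random coding then loses about $1.47$ bits per channel use, while the
slack of the cone bound is below $0.01$ bit.

\section{Conclusion}
\label{sec:concl}

At every fixed blocklength $n\ge3$, the optimal equal-energy rate has a
constant high-SNR term.  It is governed by a flat problem in dimension
$n-1$, and neither random coding nor the cone bound gives it.  For
$n=3$, the constant is explicit and curvature costs exactly the order
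$\gamma^{-1/2}$.  We have not shown that this cost has a limiting
coefficient.  For $n\ge4$, we have not evaluated
$\mu^*_{n,\varepsilon}$, and we do not claim that the remainder
$O(\gamma^{-1/3})$ is sharp.

\appendices

\section{Flat Error Curve and Local Channel Estimates}
\label{app:prelim}

This appendix proves Propositions~\ref{prop:flat}--\ref{prop:ens}.

\subsection{Flat error curve}

Let $X$ have density $\varrho$.  Choose one of the $a_i$ and a
direction, both uniformly.  Let $\xi$ be the distance from $a_i$ to
$\partial V_i$ in that direction.  Polar coordinates give
\begin{equation}
 \Pe(tX)=\E\,\Xi(t\xi),\qquad b_d\,\E\,\xi^d=1/\varrho.
 \label{eq:xi}
\end{equation}
Since $s\,\Xi'(s)$ is bounded and nonpositive, $\mathcal E$ is
nondecreasing and Lipschitz in $\ln\varrho$.  The function
$y\mapsto\Xi(y^{1/d})$ has derivative
$-b_d(2\pi)^{-d/2}\exp(-y^{2/d}/2)$, so it is strictly convex.  Jensen's
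inequality gives
\begin{equation}
 \mathcal E(\varrho)\ge\Xi\bigl((b_d\varrho)^{-1/d}\bigr).
 \label{eq:jensen}
\end{equation}
Thus $\mathcal E>0$, and $\mathcal E\to1$ as $\varrho\to\infty$.  Cubic
lattices show that $\mathcal E<1$, and that $\mathcal E\to0$ as
$\varrho\to0$.

For $\varrho$ in a compact interval, every nearly optimal $X$ has
$\Pe(X)\le1-2c$.  Choose $s_0>0$ with $\Xi(s_0)=1-c$.  Then
$\Prob\{\xi\ge s_0\}\ge c$.  By \eqref{eq:xi} and Markov's inequality,
$\Prob\{\xi>s_1\}\le c/2$ for a fixed $s_1$.  Hence
$\Pe(X)-\Pe(tX)\ge c'(t-1)$ for $1\le t\le2$.  This gives the lower
Lipschitz bound.

For convexity, split a cube of side $\ell$ into two slabs in a fixed
ratio.  Fill them with two given constellations and repeat the cube
periodically.  Only points within a bounded distance of the interfaces
have altered cells.  As $\ell\to\infty$, the density and the error sum
per unit volume tend to the corresponding convex combinations.
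Continuity of $\mathcal E$ completes the proof.

\subsection{Channel in a chart}

Put $\beta=\bigl((1+|x|^2/r^2)^{-1/2}+Z_n/r\bigr)^{-1}$.  Then
\[
 rY'/Y_n-x=\beta\,(Z'-xZ_n/r).
\]
On $|Z_n|\le r/4$, we have $Y_n>0$ and
$|\beta-1|\le C(|x|^2/r^2+|Z_n|/r)$.  Given such a $Z_n$, replacing
$\beta$ by one changes the Gaussian law by at most
$C|\beta-1|(1+|Z_n|)$ in total variation.  The vector $Z'-xZ_n/r$ has
law $\mathcal N(0,I_d+xx^T/r^2)$, which is within $C|x|^2/r^2$ of the
standard law.  Averaging over $Z_n$ proves the first claim.

Any decoder for $A$ can be applied to $rY'/Y_n$.  Conversely, when
$Y_n>0$, this vector determines the direction of the output and hence
the ML decision for $\mathsf g(A)$.  This proves \eqref{eq:chart}.

For $w=r\tan\vartheta_0<\infty$, we have
$\Prob\{\vartheta>\vartheta_0\}=\E\,\Xi(w(1+Z_n/r))$.  The first two
derivatives of $t\mapsto\Xi(wt)$ are bounded on $[1/2,3/2]$, uniformly
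in $w$.  Taylor's formula and $\E Z_n=0$ give \eqref{eq:angle}.  The
case $\vartheta_0\ge\pi/2$ follows from $\Prob\{Y_n\le0\}\le e^{-r^2/2}$.

\subsection{Ensemble remainder}

Let $\Omega(\vartheta)$ be the normalized area of a cap of angle
$\vartheta$.  The ensemble success probability is
$\E(1-\Omega(\vartheta))^{M-1}$.  The integrand is monotone and lies in
$[0,1]$.  By \eqref{eq:angle}, we may therefore replace $\vartheta$ by
$\arctan(|Z'|/r)$ at cost $O(r^{-2})$.  The Jacobian of $\mathsf g$
gives, for all $s\ge0$,
\[
 \Omega(\arctan(s/r))=b_ds^d\bigl(1+O(s^2/r^2)\bigr)/|S_r|.
\]
Since $|(1-p)^{M-1}-e^{-(M-1)p}|\le2Mp^2$, the total error is
$O(r^{-2}+r^{-d})=O(\gamma^{-1})$.  The derivative of $F_n^{\ens}$ is
positive, so inversion gives the claim about the rate.

\section{Proof of the Optimal Error Transition}
\label{app:transition}

This appendix proves \eqref{eq:transition}.  Put $\ell=r^{2/3}$, so
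that $\ell^2/r^2=1/\ell$ is of order $\gamma^{-1/3}$.  Write
$\mathsf N(A)=|A|-\mathsf S(A)$ for the sum of the conditional errors.
By \eqref{eq:density}, it suffices to compare $\Pe^*$ with
$\mathcal E(\varrho)$, where $\varrho=M/|S_r|$.

\subsection{Converse}

Rotate a codebook $\mathcal C$ uniformly at random.  Let
$K=[-\ell/2,\ell/2)^d$ and $A=\{x\in K:\mathsf g(x)\in\mathcal C\}$.
The intensity of $A$ is $\varrho(1+O(1/\ell))$ throughout $K$.  Every
codeword is equally likely to be selected, so
$\E\,\mathsf N(\mathsf g(A))\le\Pe(\mathcal C)\,\E|A|$.

In the constellation $A+\ell\mathbb Z^d$, a point outside $K$ can beat
$x\in A$ only if $|Z'|\ge\dist(x,\partial K)/2$.  Therefore
\[
 |A|\,\mathcal E(|A|/\ell^d)\le\mathsf N(A)
 +\sum_{x\in A}\Xi\bigl(\dist(x,\partial K)/2\bigr).
\]
The last sum has expectation at most $C\varrho\ell^{d-1}$.  Take
expectations, using \eqref{eq:chart} on the right and convexity of
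$\varrho\,\mathcal E(\varrho)$ on the left.  We obtain
$\mathcal E(\E|A|/\ell^d)\le\Pe(\mathcal C)+C/\ell$.  By
Proposition~\ref{prop:flat},
$\Pe(\mathcal C)\ge\mathcal E(\varrho)-C/\ell$.

\subsection{Achievability}

Partition $S_r$ into the Voronoi cells of a maximal $\ell$-separated
set.  In the chart $\mathsf g_i$ at its center, the $i$th cell is a
convex body $K_i$ with $B(0,\ell/2)\subset K_i\subset B(0,2\ell)$.  By
convexity, at most a fraction $2ds/\ell$ of $K_i$ lies within distance
$s$ of its boundary.  Put
$\varrho'=M/\sum_i|K_i|=\varrho(1+O(1/\ell))$.  Choose $X$ of density
$\varrho'$ with $\Pe(X)\le\mathcal E(\varrho')+1/\ell$.

For a finite $A\subset K_i$, define
\[
 \mathsf S_i(A)=\mathsf S(A)-\sum_{x\in A}
 \Xi_n\bigl(\dist(x,\partial K_i)/4\bigr),
 \qquad \Xi_n(s)=\Prob\{|Z|>s\}.
\]
Points of other cells are at Euclidean distance at least
$\dist(x,\partial K_i)/2$ from $\mathsf g_i(x)$.  Hence, by
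\eqref{eq:chart}, any code $\mathcal C=\bigcup_i\mathsf g_i(A_i)$
satisfies
\[
 \mathsf S(\mathcal C)\ge\sum_i\mathsf S_i(A_i)-C|\mathcal C|/\ell.
\]
Also $\mathsf S_i(A)\le\int\max_{x\in K_i}\phi(y-x)\,\dd y\le C\ell^d$.

Let $A_i$ be the intersection of $K_i$ with a uniformly random
translate of $X$.  Then
\[
 \sum_i\E|A_i|=M,\qquad
 \sum_i\E\,\mathsf S_i(A_i)\ge M\bigl(1-\Pe(X)-C/\ell\bigr).
\]
This pair of sums belongs to the Minkowski sum of the convex hulls of
the planar sets $\{(|A|,\mathsf S_i(A)):A\subset K_i\}$.  By the
Shapley--Folkman lemma \cite{Starr}, it has a representation in which
all but at most two summands belong to the sets themselves.  Use the
corresponding sets $A$, and leave the exceptional cells empty.  This
gives at most $M$ codewords and loses at most $C\ell^d$ in $\mathsf S$.
Add arbitrary codewords to reach size $M$.  Since $d\ge2$, we have
$\ell^d/M\le Cr^{-d/3}\le C/\ell$.  Thus
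$\Pe^*\le\mathcal E(\varrho)+C/\ell$.

\section{Strict Separation and the High-Reliability Limit}
\label{app:gaps}

This appendix proves \eqref{eq:strict} and the remaining claims of
Theorem~\ref{thm:rate}.

\subsection{Separation from the cone bound}

Suppose that equality holds in \eqref{eq:jensen}, and put
$s=(b_d\varrho)^{-1/d}$.  Along a minimizing sequence, strict convexity
and \eqref{eq:xi} force $\xi\to s$ in probability.  Fix $0<\eta<1$.  If
a point has a neighbor within distance $2(1-\eta)s$, then
$\xi\le(1-\eta/2)s$ for a fixed positive fraction of directions.  Such
points therefore form a vanishing fraction of the constellation.  The
other points are centers of disjoint balls of radius $(1-\eta)s$, so
$\Delta_d\ge(1-\eta)^d$.  Letting $\eta\to0$ contradicts $\Delta_d<1$,
which holds for $d\ge2$ \cite{Rogers}.

\subsection{Separation from the ensemble}

The function $T(\varrho)=\varrho(1-\mathcal E(\varrho))$ is concave.
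It is the supremum, over constellations of density $\varrho$, of the
spatial mean of $\max_{x\in X}\phi(y-x)$.  Take a Poisson process of
intensity $\varrho'$ on a cubic torus.  As the torus grows, the
expectation of this mean tends to
\[
 T_0(\varrho')=\int_0^{\phi(0)}
 \bigl(1-e^{-\varrho'|\{\phi>y\}|}\bigr)\dd y
 =\varrho'\,\E\,e^{-\varrho'b_d|Z'|^d}.
\]
The derivative of $T_0$ is continuous and positive.

Apply Mat\'ern's thinning \cite{Matern}: give the points independent
uniform marks, and delete each point that has a point of smaller mark
within distance $\eta$.  The remaining intensity is
\[
 \varrho=\frac{1-e^{-\varrho'b_d\eta^d}}{b_d\eta^d}<\varrho'.
\]
Perform the deletions in decreasing order of marks.  Each deleted point
then has a neighbor within distance $\eta$ that is still present.  The
deletion lowers the integral of the maximum over one period by at most
$\sup_{|h|\le\eta}\int(\phi(y)-\phi(y-h))_+\dd y\le\eta$.  Concavity of
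$T$ now gives
\[
 T(\varrho)\ge T_0(\varrho')-\eta(\varrho'-\varrho).
\]
Fix $\varrho$ and let $\eta\downarrow0$, so that
$\varrho'\downarrow\varrho$.  For small $\eta$ the right side exceeds
$T_0(\varrho)$.  This proves $F_n^*<F_n^{\ens}$.

\subsection{High-reliability limit}

Let $\Xi(s)=\varepsilon$ and $\varrho^*=\mu^*_{n,\varepsilon}/\alpha_n$.
Then $\mu^*_{n,\varepsilon}/\mu^{\conv}_{n,\varepsilon}=\varrho^*b_ds^d$.
A periodic packing of balls of radius $s$ has $\Pe\le\varepsilon$, and
periodic packings have densities arbitrarily close to $\Delta_d$.
Hence $\varrho^*b_ds^d\ge\Delta_d$.

Conversely, put $\lambda=\ln(1/\varepsilon)$ and choose $X$ of density
$\varrho^*$ with $\Pe(X)\le2\varepsilon$.  At most a fraction
$1/\lambda$ of its points have conditional error above
$2\lambda\varepsilon$.  The others have no neighbor closer than $2s'$,
where $\Prob\{Z_n>s'\}=2\lambda\varepsilon$.  Thus
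$(1-1/\lambda)\varrho^*b_d(s')^d\le\Delta_d$.  Both $s$ and $s'$ are
asymptotic to $\sqrt{2\lambda}$, which proves the first limit in
\eqref{eq:split}.

\section{Hierarchical Construction}
\label{app:ach}

This appendix proves Theorem~\ref{thm:ach}.  Let
$X=\{a_1,\dots,a_N\}+L$ have density $\varrho_X=N/v$.  Break ties
periodically, so that $U=\bigcup_iV_i$ is a fundamental domain for $L$.
For matrices $A$ near the identity, define the smooth function
\[
 \mathsf P(A)=\sum_i\int_{V_i}\phi(A(y-a_i))\det A\,\dd y.
\]
Then $\mathsf P(I)=N(1-\Pe(X))$.  Call $X$ \emph{isotropic} if the
gradient of $\mathsf P$ at $I$ is a multiple of $I$.  In that case
\begin{equation}
 \mathsf P(A)=\mathsf P(I)+\nu v(\det A-1)+O(\|A-I\|^2),
 \label{eq:iso}
\end{equation}
where $\nu>0$ because dilation strictly increases $\mathsf P$.

\begin{proposition}[Transfer of an isotropic constellation]
\label{prop:transfer}
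If $X$ is isotropic and $M=(1+\beta)\varrho_X|S_r|$ with
$|\beta|\le r^{-1/2}$, then, for large $r$,
\[
 \Pe^*(M,n;\gamma)\le\Pe(X)+\nu\beta/\varrho_X+C/r.
\]
The constants are uniform over a compact family of isotropic dilates of
$X$.
\end{proposition}

This implies Theorem~\ref{thm:ach}.  Indeed, the sets $AV_i$ and their
translates form a decoder for $AX$, so
$\mathsf P(A)\le N(1-\Pe(AX))$.  If $X$ is optimal, then $I$ maximizes
$\mathsf P$ subject to $\det A=1$, and $X$ is isotropic.  Now take
$\beta=-C'/r+O(r^{-d})$ with $C'$ large.

We prove the proposition in four steps.  Put
$D=20(1+\operatorname{diam}U)$ and fix a scale $t\in[1/2,2]$.  Constants
are uniform in $t$.  They depend on $X$ only through $\mathsf P$, $D$,
$N$, and a basis of $L$, which gives the stated uniformity.

\subsection{Frames and cutoffs}

The sphere is the union of $2n$ rotated copies of the face
$\mathsf g([-r,r]^d)$.  We work on each face separately.  On a face,
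$\mathsf g$ and its inverse have first derivatives $O(1)$ and second
derivatives $O(1/r)$.  Choose $m$ with $2^m\le r^{3/10}<2^{m+1}$, and
subdivide $[-r,r]^d$ dyadically down to level $m$.

Let $c_Q\in S_r$ be the image of the center of a dyadic cube $Q$, and
put $\hat c_Q=c_Q/r$.  We assign to $Q$ a linear isometry $O_Q$ from
$\R^d$ onto $\hat c_Q^\perp$.  At level zero it is arbitrary.  For a
child $Q'$ of $Q$, we use parallel transport:
\[
 O_{Q'}y=O_Qy-\frac{\langle O_Qy,\hat c_{Q'}\rangle}
 {1+\langle\hat c_Q,\hat c_{Q'}\rangle}(\hat c_Q+\hat c_{Q'}).
\]
Let $\Pi_z$ be the projection onto the tangent space at $z$.  Suppose
that $Q$ has level $k$ and $z$ is within $C2^{-k}r$ of $c_Q$.  Then both
$\langle O_Qy,\hat c_{Q'}\rangle/|y|$ and
$\Pi_z(\hat c_Q+\hat c_{Q'})$ are $O(2^{-k})$.  Hence
\begin{equation}
 \|\Pi_z(O_{Q'}-O_Q)\|\le C4^{-k}.
 \label{eq:frames}
\end{equation}

In $[-r,r]$, there are $2^{k-1}$ division points that first appear at
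level $k$, for $1\le k\le m$.  Give each of them a transition zone of
radius $4^k$.  Since $4^m=o(2^{-m}r)$, the zones are far apart.  For
each level-$m$ interval $J$, choose a smooth cutoff $\chi_J$ supported
in $J$ and its adjacent zones, with $\sum_J\chi_J^2=1$.  We may arrange
that $\chi_J$ is locally constant outside the zones, and that its $j$th
derivative is $O(4^{-jk})$ in a level-$k$ zone for $j=1,2$.  Tensor
products give cutoffs $\chi_Q$ on the face, indexed by the level-$m$
cubes, with $\sum_Q\chi_Q^2=1$.

For $z_0$ in the face, let $k$ be the least level such that some
coordinate of $\mathsf g^{-1}(z_0)$ is within $C_04^k$ of a level-$k$
division point.  Put $k=m$ if there is no such level, and set
$\delta(z_0)=4^{-k}$.  We choose $C_0$ so large that the geodesic ball
$B(z_0,D)$ meets no zone of level below $k$.  For $k<m$, the set
$\{\delta=4^{-k}\}$ has area at most $C8^kr^{d-1}$.  Therefore
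\begin{equation}
 \int\delta^2\ln(e/\delta)\le Cr^{d-1}\sum_{k\ge1}k2^{-k}
 +Cr^d\,m16^{-m}\le Cr^{d-1}.
 \label{eq:summable}
\end{equation}

Call $Q$ \emph{active} at $z_0$ if the support of $\chi_Q$ meets
$B(z_0,D)$.  There are at most $2^d$ active cubes, and they have a
common ancestor of level $k-1$.  Sum \eqref{eq:frames} along the paths
to this ancestor.  With $\delta=\delta(z_0)$, we obtain on $B(z_0,D)$,
for active $Q$ and $Q'$,
\begin{equation}
 \|\Pi_z(O_Q-O_{Q'})\|\le C\delta,\qquad
 |\nabla\chi_Q|\le C\delta,\qquad |\nabla^2\chi_Q|\le C\delta^2.
 \label{eq:active}
\end{equation}

\subsection{Random phase map}

Let $p_1,\dots,p_d$ be a basis of $2\pi$ times the dual lattice of $L$.
With independent standard complex Gaussian weights $g_{jQ}$, put
\[
 \Psi_j(z)=\sum_Qg_{jQ}\,\chi_Q(z)\,e^{it\langle O_Qp_j,z\rangle}.
\]
Where no $\Psi_j$ vanishes, the equations
$e^{i\langle p_j,u(z)\rangle}=\Psi_j(z)/|\Psi_j(z)|$ define a map $u$
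into $\R^d/L$.  Let $g_j$ be the vector of weights active at $z_0$, and
define
\[
 \tau(z_0)=\delta(z_0)\max_j\frac{|g_j|}{|\Psi_j(z_0)|}\ge\delta(z_0).
\]
Within distance $D$ of the boundary of a face, we set $\tau=\infty$
instead.  This affects area $O(r^{d-1})$.

Elsewhere, $\Psi_j(z_0)$ is the inner product of $g_j$ with a fixed
unit vector.  Thus $|\Psi_j(z_0)|^2/|g_j|^2$ equals one or has a
$\mathrm{Beta}(1,N'-1)$ law with $N'\le2^d$.  It follows that
$\Prob\{\tau>s\}\le C\delta^2/s^2$, and so
$\E\min\{1,\tau^2\}\le C\delta^2\ln(e/\delta)$.  By
\eqref{eq:summable}, we can fix the weights so that
\begin{equation}
 \int_{S_r}\min\{1,\tau^2\}\le Cr^{d-1}.
 \label{eq:tau}
\end{equation}

Suppose that $\tau=\tau(z_0)\le\tau_0$, where $\tau_0$ is a small
constant.  Choose an active cube $Q_0$ and write
$\Psi_j=e^{it\langle O_{Q_0}p_j,z\rangle}G_j$.  For active $Q$, the
spherical Hessian of $\langle O_Qp_j,z\rangle$ on $B(z_0,D)$ has norm
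$r^{-2}|\langle O_Qp_j,z\rangle|\le C2^{-m}/r\le C\delta^2$.  Together
with \eqref{eq:active}, this gives
\[
 |\nabla G_j|\le C\delta|g_j|,\qquad|\nabla^2G_j|\le C\delta^2|g_j|.
\]
Hence $|G_j|\ge|G_j(z_0)|/2$ on the ball, and a branch of $\ln G_j$
there has gradient $O(\tau)$ and Hessian $O(\tau^2)$.  Also,
$O_{Q_0}^T$ restricted to the tangent space at $z_0$ is within
$O(4^{-m})$ of an isometry.  Thus $u$ has a lift
$\tilde u:B(z_0,D)\to\R^d$ with
\begin{equation}
 \nabla\tilde u(z_0)=t\cdot(\text{an isometry})+O(\tau),\qquad
 |\nabla^2\tilde u|\le C\tau^2.
 \label{eq:lift}
\end{equation}
For small $\tau_0$ and large $r$, this lift is injective, and its image
contains the ball of radius $D/4$ about $\tilde u(z_0)$.

\subsection{Blocks and their decoders}

For each $z_0$ with $\tau(z_0)\le\tau_0$, choose the lift with
$\tilde u(z_0)\in U$, and call $\mathcal B=\tilde u^{-1}(U)$ a
\emph{block}.  Its diameter is less than $D/4$.  If two blocks share a
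point $z$, their lifts differ on $B(z,D/2)$ by a constant in $L$.  Both
lifts send $z$ into $U$, so the constant is zero and the blocks
coincide.  Distinct blocks are therefore disjoint.

The blocks cover $\{\tau\le\tau_0\}$, so by \eqref{eq:tau} they miss
area $O(r^{d-1})$.  In each block choose a point at which $\tau$ takes
a value
$\tau_{\mathcal B}\le\min\{\tau_0,2\inf_{\mathcal B}\tau\}$.  Block
areas are bounded below, so \eqref{eq:tau} also gives
\begin{equation}
 \sum_{\mathcal B}\tau_{\mathcal B}^2\le Cr^{d-1}.
 \label{eq:blocksum}
\end{equation}

Place the $N$ codewords $\tilde u^{-1}(a_i)$ in each block.  Decode to
$\tilde u^{-1}(a_i)$ when the radial projection of the output lies in
$\tilde u^{-1}(V_i)$.  Use a suitably oriented gnomonic chart at the
chosen point of the block.  By \eqref{eq:lift}, the derivative of
$\tilde u^{-1}$ on the convex hull of $U$ is
$A+O(\tau_{\mathcal B}^2+r^{-2})$, for a constant matrix
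$A=t^{-1}I+O(\tau_{\mathcal B})$.  A change of variables gives
\begin{equation}
 |\mathcal B|=v\det A+O(\tau_{\mathcal B}^2+r^{-2}).
 \label{eq:blockarea}
\end{equation}
The same change of variables and Proposition~\ref{prop:chart} show that
the success probabilities in the block sum to
$\mathsf P(A)+O(\tau_{\mathcal B}^2+1/r)$.  If $t=1+O(r^{-1/2})$, then
by \eqref{eq:iso} this sum is at least
\begin{equation}
 \mathsf P(I)+\nu(|\mathcal B|-v)-C(\tau_{\mathcal B}^2+1/r).
 \label{eq:block}
\end{equation}

\subsection{Adjusting the codebook size}

By \eqref{eq:blocksum} and the Cauchy--Schwarz inequality,
$\sum\tau_{\mathcal B}=O(r^{d-1/2})$.  Summing \eqref{eq:blockarea}
shows that the number of codewords is
$t^d\varrho_X|S_r|(1+O(r^{-1/2}))$.  Run the construction at
$t_\pm=1\pm C_1r^{-1/2}$, with $C_1$ large.  The family of blocks for
$t_+$ has at least $M$ codewords, and that for $t_-$ has at most $M$.

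For $h\in\R$, keep the $t_+$ blocks contained in $\{z_n<h\}$ and the
$t_-$ blocks contained in $\{z_n>h\}$.  The $D$-neighborhood of a
latitude has area $O(r^{d-1})$.  The mixed family therefore still
misses only area $O(r^{d-1})$.  As $h$ varies, its number of codewords
moves between the two extremes in jumps of size $O(r^{d-1})$.  Choose
$h$ so that this number is $M+O(r^{d-1})$.

Sum \eqref{eq:block} over the mixed family and use
\eqref{eq:blocksum}.  Then add or delete $O(r^{d-1})$ codewords to
reach size $M$.  Each such change loses at most one in $\mathsf S$.
The resulting code satisfies
\[
 \mathsf S(\mathcal C)\ge M(1-\Pe(X))+\nu(|S_r|-M/\varrho_X)-Cr^{d-1}.
\]
Dividing by $M$ and using $\beta^2\le1/r$ proves
Proposition~\ref{prop:transfer}.

\section{Curvature Converse at Blocklength Three}
\label{app:three}

This appendix proves Theorem~\ref{thm:three}.  Let $X$ be the hexagonal
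lattice of density $\varrho=M/|S_r|$.  Its cells have inradius $h_0$,
where $2\sqrt3\,h_0^2=1/\varrho$.  Since $\alpha_3=12\pi$, polar
coordinates show that $\Pe(X)$ is the right side of \eqref{eq:hex} at
$\mu=12\pi\varrho$.  The gradient of $\mathsf P$ at $I$ commutes with
the symmetries of the hexagon, so $X$ is isotropic.
Proposition~\ref{prop:transfer} gives $\Pe^*\le\Pe(X)+C/r$.  We shall
prove that every codebook of size $M$ satisfies
\begin{equation}
 \Pe(\mathcal C)\ge\Pe(X)+c/r.
 \label{eq:goal}
\end{equation}
These two bounds, Theorem~\ref{thm:transition}, and \eqref{eq:density}
give \eqref{eq:hex} and \eqref{eq:three}.  Inversion, as in
Theorem~\ref{thm:rate}, then gives \eqref{eq:intro2}.

By continuity, assume that no four codewords are coplanar and no two
are antipodal.  The convex hull of $\mathcal C$ has $3M-6$ edges and
$2M-4$ triangular faces.  These correspond to the edges and vertices of
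the Voronoi diagram on $S_r$.

\subsection{A quadratic stability estimate}

We first prove the form of the moment theorem that we need.  Put
$v_0=h_0^2/2$ and $u_2=4v_0/3$, and define
\[
 \lambda=\int_0^1e^{-v_0-(u_2-v_0)s^2}\dd s,\qquad
 H(u)=e^{-u_2}-e^{-u}-\lambda(u-u_2).
\]
The function $H$ is strictly concave and vanishes at $u_2$.  Moreover,
\[
 H(v_0)=(u_2-v_0)\Bigl(\lambda-\int_0^1e^{-v_0-(u_2-v_0)s}\dd s\Bigr)>0.
\]
Hence $H$ is positive exactly on an interval $(u_1,u_2)$ containing
$v_0$.  For $w>0$, let
\[
 W(w)=\int_{-\pi/2}^{\pi/2}\bigl(H(w\sec^2\theta)\bigr)_+\dd\theta.
\]
For $\max\{0,u_1\}<w<u_2$, differentiation gives
\[
 W'(w)=2\sqrt{\frac{u_2-w}{w}}\int_0^1H'\bigl(w+(u_2-w)s^2\bigr)\dd s.
\]
The last integral has a negative derivative in $w$, and it vanishes at
$w=v_0$ by the choice of $\lambda$.  For $0<w<u_1$, integration by
parts gives
\[
 W'(w)=\frac1{2\sqrt w}\int_{u_1}^{u_2}H(u)(u-w)^{-3/2}\dd u>0.
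\]
Finally, $W=0$ on $[u_2,\infty)$.  With $\kappa=W(v_0)>0$, we conclude
that
\begin{equation}
 \kappa-W(w)\ge c\min\{1,(w-v_0)^2\}.
 \label{eq:W}
\end{equation}

Use polar coordinates on $S_r$ about a codeword $x$.  Suppose that its
cell extends to angle $\vartheta(\theta)$ in direction $\theta$.  Put
\[
 u=r^2(1-\cos\vartheta),\qquad\tilde u=\tfrac12r^2\tan^2\vartheta,
\]
with $\tilde u=\infty$ for $\vartheta\ge\pi/2$.  Then $\tilde u\ge u$,
and $\tilde u-u=O(u^2/r^2)$ for $u\le r^2/2$.  The cell has area
$\int u\,\dd\theta$.  By \eqref{eq:angle}, its success probability is
$(2\pi)^{-1}\int(1-e^{-u})\,\dd\theta+O(r^{-2})$.

A \emph{side} is a Voronoi edge together with one of its two adjacent
codewords $x$.  Let $2h$ be the geodesic distance from $x$ to the other
codeword, and measure $\theta$ from the direction of that codeword.
Let $I$ be the arc of directions occupied by the edge.  On $I$, we have
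$\tilde u=w\sec^2\theta$ for $|\theta|<\pi/2$ and $\tilde u=\infty$
otherwise, where $w=\frac12r^2\tan^2(h/r)$.  Extend $\tilde u$ to all
directions by this formula, and define
\[
 \sigma=\min\bigl\{1,\ |h-h_0|+|I\triangle[-\pi/6,\pi/6]|\bigr\}.
\]
We claim that
\begin{equation}
 \kappa-\int_IH(u)\,\dd\theta\ge c\sigma^2-Cr^{-2}.
 \label{eq:side}
\end{equation}
The function $H^\flat=\max\{H,-1\}$ is Lipschitz and eventually
constant, so $H(u)\le H^\flat(\tilde u)+Cr^{-2}$.  With
$I_w=\{\theta:H^\flat(\tilde u)>0\}$,
\[
 \kappa-\int_IH^\flat(\tilde u)\,\dd\theta
 =\kappa-W(w)+\int_{I\triangle I_w}|H^\flat(\tilde u)|\,\dd\theta.
\]
If $w$ is not near $v_0$, then \eqref{eq:W} suffices.  If it is, then
$I_w=(-\theta_w,\theta_w)$ with $\theta_w=\pi/6+O(|w-v_0|)$, and
$|H^\flat(\tilde u)|\ge c\,\dist(\theta,\{\pm\theta_w\})$.  The last
integral is then at least $c|I\triangle I_w|^2$.  Together with
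\eqref{eq:W}, this proves \eqref{eq:side}.

Now $1-e^{-u}-H(u)-\lambda u$ is constant.  The cells have total area
$M/\varrho$, as do $M$ flat hexagons, and each side of a flat hexagon
contributes exactly $\kappa$ to $\int H\,\dd\theta$.  There are $6M-12$
sides.  Comparing the two sums of success probabilities gives
\[
 2\pi M\bigl(\Pe(\mathcal C)-\Pe(X)\bigr)
 =\sum_{\text{sides}}\Bigl(\kappa-\int_IH(u)\,\dd\theta\Bigr)+O(1).
\]
For a triangular face $T$, let $s_T$ be the largest $\sigma$ among the
six sides associated with its edges.  Put $\mathcal D=1+\sum_Ts_T^2$.
By \eqref{eq:side},
\begin{equation}
 M\bigl(\Pe(\mathcal C)-\Pe(X)\bigr)\ge c\mathcal D-C.
 \label{eq:stab}
\end{equation}
Since $M$ is of order $r^2$, it remains to prove $\mathcal D\ge cr$.

\subsection{An almost closed edge form}

Call $T$ \emph{good} if $s_T\le\eta$, where $\eta$ is a small constant.
There are at most $\mathcal D/\eta^2$ other faces.  A good face has
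edge lengths $2h_0+O(s_T)$, and its vertices lie on the boundary of a
cap of bounded radius with no codeword inside.  We may assume that
$\mathcal D\le r$.  The geodesic triangles of the good faces have
disjoint interiors, and each has area $(1+O(\eta))/(2\varrho)$.  They
therefore cover all but a fraction $O(\eta)+o(1)$ of $S_r$.

Use a stereographic coordinate $\zeta\in\mathbb C$, in which the metric
is $r\omega|\dd\zeta|$ with $\omega=2/(1+|\zeta|^2)$.  Fix a large
constant $\Lambda$.  Let $\mathcal G$ be the set of good faces with a
vertex in $|\zeta|\le3\Lambda$, regarded as straight triangles in the
plane.  Their circumscribed disks contain no codeword inside.  Hence
their interiors are disjoint, and two of them with a common edge lie on
opposite sides of it.  For small $\eta$ and large $r$, they cover at
least half of the unit disk $\mathbb D$.  Below, constants may depend
on $\Lambda$ unless they are called absolute.

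Let $e_0,e_1,e_2\in\mathbb C$ be the counterclockwise edge vectors of
$T\in\mathcal G$, and put $\epsilon_T=s_T+1/r$.  With
$\varsigma=e^{2\pi i/3}$, we can write
\[
 e_j=e_0\varsigma^j(1+\epsilon_j),\qquad|\epsilon_j|\le C\epsilon_T.
\]
The relation $e_0+e_1+e_2=0$ gives $\sum_j\varsigma^j\epsilon_j=0$.
For an edge vector $e$, define
\[
 q_e=\Bigl(\frac{2h_0}{r\,e}\Bigr)^6.
\]
This number does not depend on the orientation of the edge.  Put
$q_T=q_{e_0}$.  For small $\eta$ and large $r$, we have
$\frac12\omega^6\le|q_T|\le2\omega^6$ on $T$.  Since $\varsigma^6=1$,
we have $q_{e_j}=q_T(1+\epsilon_j)^{-6}$, so
$|q_{e_j}-q_T|\le C\epsilon_T$.  The key point is that the first-order
terms cancel around $T$:
\begin{align}
 \sum_j(q_{e_j}-q_T)e_j
 &=q_Te_0\sum_j\varsigma^j
 \bigl[(1+\epsilon_j)^{-5}-(1+\epsilon_j)\bigr]\nonumber\\
 &=q_Te_0\Bigl[-6\sum_j\varsigma^j\epsilon_j+O(\epsilon_T^2)\Bigr]
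 =O(\epsilon_T^2/r).
 \label{eq:closed}
\end{align}

\subsection{The obstruction}

Let $q=\sum_{T\in\mathcal G}q_T\mathbf 1_T$, and define the Cauchy
transform
\[
 \varphi_0(\zeta)=\frac1\pi\int_{\mathbb D}
 \frac{\overline{q(\zeta')}}{\zeta-\zeta'}\,\dd A(\zeta').
\]
This function is continuous and satisfies
$\bar\partial\varphi_0=\bar q\,\mathbf 1_{\mathbb D}$.  Both
$\|\varphi_0\|_\infty$ and $\|\nabla\varphi_0\|_{L^2}$ are bounded by
absolute constants \cite[Ch.~4]{AIM}.  Let
$\varphi=\varphi_0\,\chi(\zeta/\Lambda)$, where $\chi$ is a fixed smooth
cutoff equal to one on $\mathbb D$ and zero outside $2\mathbb D$.  Since
$|q|\le2\omega^6=O(|\zeta|^{-12})$,
\[
 \int q\,\bar\partial\varphi\,\dd A
 =\int_{\mathbb D}|q|^2\,\dd A+O(\Lambda^{-11}),
\]
with an absolute implied constant.  The first term is at least $\pi/8$,
because $\omega\ge1$ on $\mathbb D$.  We fix $\Lambda$ so large that
\begin{equation}
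 \Bigl|\int q\,\bar\partial\varphi\,\dd A\Bigr|\ge\frac14.
 \label{eq:lower}
\end{equation}

Now consider
\[
 \Sigma=\sum_{T\in\mathcal G}\sum_jq_{e_j}\int_{e_j}\varphi\,\dd\zeta.
\]
An edge that meets the support of $\varphi$ and belongs to two good
faces occurs twice, with opposite orientations, and cancels.  Every
other contributing edge belongs to a face that is not good, and it
contributes $O(1/r)$.  Hence $|\Sigma|\le C\mathcal D/r$.

Let $\varphi_T$ be the mean of $\varphi$ over $T$.  By Stokes' formula,
the contribution of $T$ to $\Sigma$ is
\[
 2iq_T\int_T\bar\partial\varphi\,\dd A
 +\sum_j(q_{e_j}-q_T)\int_{e_j}(\varphi-\varphi_T)\,\dd\zeta
 +\varphi_T\sum_j(q_{e_j}-q_T)e_j.
\]
On nearly equilateral triangles, the scale-invariant trace inequality
gives
$\int_{\partial T}|\varphi-\varphi_T|\,|\dd\zeta|
\le C\int_T|\nabla\varphi|\,\dd A$.  The middle term is therefore
$O(\epsilon_T\int_T|\nabla\varphi|\,\dd A)$.  The last term is
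$O(\epsilon_T^2/r)$ by \eqref{eq:closed}.  We have $|T|\le Cr^{-2}$ and
$\sum_{\mathcal G}\epsilon_T^2\le C\mathcal D$.  Summing over $T$ and
applying the Cauchy--Schwarz inequality gives
\[
 \Bigl|\int q\,\bar\partial\varphi\,\dd A\Bigr|
 \le C\,\frac{\mathcal D+\sqrt{\mathcal D}}r\le\frac{2C\mathcal D}r.
\]
Comparison with \eqref{eq:lower} yields $\mathcal D\ge cr$.  By
\eqref{eq:stab}, this proves \eqref{eq:goal} and completes the proof of
Theorem~\ref{thm:three}.

\end{document}
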